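# Divergence and exit times of partially biased adaptive importance sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partially biased Self-Healing Umbrella Sampling algorithm of Fort, Jourdain, Lelièvre and Stoltz, with $d$ strata, biasing function $t^a$ ($0<a<1$) and stepsizes $\gamma/S_n^\mu$. It includes a discrete form of well-tempered metadynamics, and it is known to converge for bounded targets when the proposal density is bounded from below. We show that, with local moves, its worst-case behavior depends on $\kappa=(d-1)a/\mu$. For nearest-neighbor Metropolis moves on locally finite trees, it converges almost surely for every positive target and every partition if and only if $\kappa\le1$. For $\kappa>1$, it diverges with positive probability for an explicit target on $\mathbb N$, and for one on $\mathbb R$ with Gaussian proposals. On any finite landscape, starting from a global minimum, the time needed to cross a barrier $H$ lies between $e^{\beta H/(1+\kappa)}$ and, if $\kappa<1$, $e^{\beta H/(1-\kappa)}$, in probability and to exponential order as $\beta\to\infty$. Both exponents are optimal, and no upper bound of this form holds if $\kappa\ge1$.

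## 1 Introduction

Free energy methods sample a multimodal probability measure $\pi$ on a space $\mathsf X$ by means of a partition into strata $\mathsf X_1,\dots,\mathsf X_d$. The weights $\theta_\star(i)=\pi(\mathsf X_i)$ are estimated during the run, and the current estimate $\theta_n$ is used to push the chain out of the strata where it has already stayed. With partial biasing, the density is divided on $\mathsf X_i$ by $\theta_n(i)^a$, for some $a\in(0,1)$.

Fort, Jourdain, Lelièvre and Stoltz [11] introduced a family $\mathrm{SHUS}^\alpha_\rho$ of such algorithms, extending Self-Healing Umbrella Sampling [15] and well-tempered metadynamics [3]. We consider the case $\alpha=1$, $\rho(t)=t^a$, in which a parameter $\mu>0$ sets the stepsize. Well-tempered metadynamics corresponds to $\mu=1-a$.

Two questions are left by [11]. First, convergence is proved there for all $a$ and $\mu$ when $\pi$ is bounded and the proposal density satisfies $\inf q>0$. This excludes local moves, and the authors note that they do not know how to obtain recurrence of $(\theta_n)$ without it. Second, a formal computation on three states, supported by simulations, indicates that adaptation multiplies the Arrhenius exponent of exit times by $\mu/(\mu+a)$. One would like to know what can happen on other landscapes. We show that both questions lead to the number
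$$\kappa:=\frac{(d-1)\,a}{\mu}.$$

The first contribution is a threshold for convergence. If $\kappa>1$, the algorithm can diverge, for a nearest-neighbor chain on $\mathbb N$ and for Gaussian random walk proposals on $\mathbb R$. The condition $\inf q>0$ therefore cannot be weakened to $q>0$. If $\kappa\le1$, it converges for nearest-neighbor moves on every locally finite tree, with no assumption on the tails of $\pi$ or on the mixing rate. For discrete well-tempered metadynamics the threshold is $a=1/d$.

The second contribution concerns exit from a global minimum of an arbitrary finite landscape. Adaptation multiplies the Arrhenius exponent by a factor between $1/(1+\kappa)$ and $1/(1-\kappa)_+$, and neither bound can be improved. The gain can thus exceed the one predicted in [11] when $d\ge3$. For every choice of $a$ and $\mu$, the algorithm can also be exponentially slower than the unbiased chain.

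Earlier convergence proofs use uniformly ergodic kernels [9, 10, 11] or a controlled family of biases [4]. Other works treat averaged or mean-field equations [2, 6, 7]. Rigorous exit times for the Wang–Landau algorithm on three states are given in [8]. The inconsistency found in [12] concerns metadynamics with a constant deposition rate, whereas the adaptation here vanishes like $1/n$.

The closest counterexample we know is the transient adaptive Gibbs sampler of [14]. Its adaptation rule is designed to cause the failure, while here the rule is a standard one. Transport by moving barriers is the principle of Brownian ratchets [16], and it also appears in the examples of [1]. From [1] we borrow the use of a fixed flow on a tree to build supermartingales for changing conductances. We also use the Poisson equation method [5] and a resolvent approximation in the spirit of [13].

Section 2 recalls the algorithm and explains the threshold informally. The results are stated in Section 3 and specialized to well-tempered metadynamics in Section 4. All proofs are in Section 5.

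## 2 The partially biased algorithm

### 2.1 The algorithm

Fix $d\ge2$, $a\in(0,1)$, $\mu>0$, $\gamma>0$ and $\tilde\theta_0\in(0,\infty)^d$. We call these the *parameters*. Write $I(x)=i$ when $x\in\mathsf X_i$. For a positive probability vector $\theta$, let $P_\theta$ be the Metropolis kernel with symmetric proposal $q$ and target proportional to $\pi(x)\,\theta(I(x))^{-a}$.

**Algorithm 1.** Start from a deterministic point $X_0$. For $n\ge0$:

- set $S_n=\sum_i\tilde\theta_n(i)$ and $\theta_n=\tilde\theta_n/S_n$;
- draw $X_{n+1}$ from $P_{\theta_n}(X_n,\cdot)$;
- set
$$\tilde\theta_{n+1}(i)=\tilde\theta_n(i)+\gamma S_n^{1-\mu}\,\theta_n(i)^a\,\mathbf 1_{\mathsf X_i}(X_{n+1}).\tag{2.1}$$

Let $(\mathcal F_n)$ be the natural filtration. Put $s=a/\mu$, so that $\kappa=(d-1)s$, and
$$w_n(i)=\tilde\theta_n(i)^a,\qquad W_n=\prod_iw_n(i),\qquad m_n(x)=\pi(x)\prod_{j\ne I(x)}w_n(j).$$
Then $P_{\theta_n}$ is the Metropolis kernel for the unnormalized target $m_n$, and $m_n(x)$ is nondecreasing in $n$. On a discrete space, for $z\ne x$,
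$$P_{\theta_n}(x,z)=\frac{K_n(x,z)}{m_n(x)},\qquad K_n(x,z):=q(x,z)\min\{m_n(x),m_n(z)\}.$$

### 2.2 Discussion of the threshold

This subsection is heuristic and is not used in the proofs.

Each $w_n(i)$ grows at most like $n^s$. The chain is therefore a walk among increasing conductances $K_n$, with total mass $O(n^\kappa)$. One expects it to be recurrent when $\sum_n n^{-\kappa}=\infty$.

Conversely, consider a row of wells that belong to the strata in cyclic order, and put each barrier in the stratum of the well to its right. Suppose that the chain leaves well $k$ at time $L^k$, with $L$ large. The next stratum was last visited at time $L^{k+1-d}$, so the bias multiplies the forward rate by $L^{(d-1)s}=L^\kappa$. The backward move gets no help, since it stays within one stratum. If $\kappa>1$, the next well can then hold the chain $L$ times longer without being heavier, and the process repeats.

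## 3 Long-time behavior and exit times

### 3.1 General assumptions

Strata are always nonempty. The graph of $q$ joins distinct points $x,z$ when $q(x,z)>0$. We use two settings.

**A1.** $\mathsf X$ is countable, $\pi$ is a positive probability on $\mathsf X$, and $q$ is a symmetric stochastic matrix whose graph is a locally finite tree.

**A2.** $\mathsf X$ is finite, $q$ is a symmetric stochastic matrix with a connected graph, and $\pi\propto e^{-\beta V}$ with $\min V=V(X_0)=0$. A point $y$ is given, and
$$H:=\min_{\text{paths from }X_0\text{ to }y}\ \max_{x\text{ on the path}}V(x)>0.$$

Under A2, we call $(\mathsf X,q,V,I,X_0,y)$ a *landscape*. Neither the landscape nor the parameters depend on $\beta$.

On an interval of $\mathbb Z$, the *simple proposal* is $q(x,z)=1/3$ for $|x-z|=1$, with the remaining mass on the diagonal.

### 3.2 Convergence and divergence results

**Theorem 3.1.** *Assume A1 and $\kappa\le1$. Then $\theta_n\to\theta_\star$ almost surely. Moreover, for every bounded $f$,*
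$$\frac{\sum_{k<n}\theta_k(I(X_k))^af(X_k)}{\sum_{k<n}\theta_k(I(X_k))^a}\longrightarrow\pi(f)\qquad\text{almost surely}.$$

**Theorem 3.2.** *Assume $\kappa>1$. In each of the following settings, there are a bounded positive density $\pi$ and a partition into $d$ strata such that, starting from $X_0=0$, with positive probability $X_n\to+\infty$ and every vertex of the simplex is a limit point of $(\theta_n)$:*

*(i) $\mathsf X=\mathbb N$, $q$ is the simple proposal, and $-\ln\pi(x)\asymp x^2$ at infinity;*

*(ii) $\mathsf X=\mathbb R$, $q(x,\cdot)$ is the $\mathcal N(x,1)$ density, and $-\ln\pi(x)\asymp|x|$ at infinity.*

*If $\mu\ge1-a$, the target can be chosen to make this probability arbitrarily close to $1$. In case (i) with $d\ge3$, we also have $\min_i\theta_n(i)\to0$ on the same event.*

Example (i) satisfies A1, so the condition in Theorem 3.1 is sharp. The last assertion shows that the recurrence property on which [11] relies can itself fail. We do not know whether Theorem 3.1 extends to all connected graphs.

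Theorem 3.1 follows from the next two propositions. Let $\Theta_\varepsilon=\{\theta:\min_i\theta(i)\ge\varepsilon\}$, and let $\mathcal R_\varepsilon$ be the event that $(X_n,\theta_n)\in\{X_0\}\times\Theta_\varepsilon$ for infinitely many $n$.

**Proposition 3.3.** *Assume A1 and $\kappa\le1$. Then $\mathbb P(\mathcal R_\varepsilon)\to1$ as $\varepsilon\to0$.*

**Proposition 3.4.** *Assume A1. For any $\kappa$ and any $\varepsilon>0$, the conclusions of Theorem 3.1 hold almost surely on $\mathcal R_\varepsilon$.*

### 3.3 Exit times

Under A2, let $\tau$ be the hitting time of $y$. For the unbiased chain, $\beta^{-1}\ln\tau\to H$ in probability. Set
$$r_-=\frac1{1+\kappa},\qquad r_+=\begin{cases}1/(1-\kappa)&\text{if }\kappa<1,\\+\infty&\text{if }\kappa\ge1.\end{cases}$$

**Theorem 3.5.** *Let $r>0$ and let $\beta\to\infty$.*

*(i) For every landscape, $\mathbb P(\tau\le e^{\beta rH})\to0$ if $r<r_-$, and $\mathbb P(\tau>e^{\beta rH})\to0$ if $r>r_+$.*

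*(ii) If $r>r_-$, there is a landscape with $\liminf\mathbb P(\tau\le e^{\beta rH})>0$. If $r<r_+$, there is a landscape with $\liminf\mathbb P(\tau>e^{\beta rH})>0$. Both are intervals of $\mathbb Z$ with the simple proposal, and both probabilities tend to $1$ when $\mu\ge1-a$.*

**Remark 3.6.** The proof of (i) only uses that each $w_n(i)$ is adapted and nondecreasing, with $c\le w_n(i)\le C(n+1)^s$ uniformly in $\beta$. No other updating rule with these properties can beat the exponent $r_-$.

### 3.4 The ratchet

All the examples come from one construction. Let $\mathsf X$ be an interval of $\mathbb Z$ with the simple proposal, let $X_0=0$, and let $\pi\propto e^{-\beta V}$. Label the strata modulo $d$, and set
$$I(2k-1)=I(2k)=k.$$
Even sites are wells and odd sites are barriers.

Let $(T_k)_{k\ge0}$ and $(\delta_k)_{k\ge0}$ be positive nondecreasing sequences, extended by $T_k=\delta_k=0$ for $k<0$. We consider the following conditions at an index $k\ge0$ with $2k+2\in\mathsf X$.

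**R1.** $T_k-T_{k-1}\ge3\delta_k$.

**R2.** $V(2k+1)-V(2k)=T_k+s(T_k-T_{k+1-d})$, and $V(2k+2)\le V(2k+1)$.

**R3.** $V(2k-1)-V(2k)\ge T_k+2\delta_k$, if $2k-1\in\mathsf X$.

**R4.** $(1-a-\mu)(T_k+\delta_k)\le(1-a)(T_{k+1-d}-\delta_{k+1-d})$.

When $\mu\ge1-a$, R4 follows from R1 at the indices up to $k$.

Put $t_k^\pm=e^{\beta(T_k\pm\delta_k)}$, and let $\tau_k$ be the hitting time of $2k$. Stage $k$ is the time interval $[\tau_k,\tau_{k+1})$. It is *regular* if the chain stays in $\{2k,2k+1\}$ during this interval, stays at $2k$ from time $\tau_k$ up to time $t_k^-$, and $t_k^-<\tau_{k+1}\le t_k^+$.

**Proposition 3.7.** *There is a constant $C$, depending only on the parameters, with the following property. Assume $\beta\delta_0\ge C$ and R1–R3 at the indices $0,\dots,k$. On the event that all earlier stages are regular,*
$$\mathbb P(\text{stage }k\text{ is regular}\mid\mathcal F_{\tau_k})\ge\tfrac13\big(1-Ce^{-\beta\delta_k}\big).$$
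*If R4 holds at index $k$, the factor $1/3$ can be removed.*

## 4 Consequences for well-tempered metadynamics

By [11, Section 4.2], the discrete form of well-tempered metadynamics at temperature $T$ is Algorithm 1 with $a=\Delta T/(T+\Delta T)$ and $\mu=1-a$. Its hills are indicators of strata. Here $\kappa=(d-1)\Delta T/T$, so the method converges for all models satisfying A1 exactly when the bias factor obeys
$$\frac{T+\Delta T}{T}\le\frac d{d-1}.$$
For the $24$ strata used in [11], the critical bias factor is $24/23$. The optimal exponents for exit times are
$$r_-=\frac{1-a}{1+(d-2)a},\qquad r_+=\frac{1-a}{(1-da)_+}.$$

The divergent examples have a collective variable that cycles through the strata, like an angle, and wells of unbounded depth. Every frozen kernel $P_\theta$ is ergodic, and the mean field is still a positive multiple of $\theta_\star-\theta$. What fails is the replacement of the algorithm by its averaged equation.

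## 5 Proofs

The letters $c$ and $C$ denote positive constants whose values can vary. In Sections 5.1 and 5.4 they depend only on the parameters. Elsewhere they may also depend on the model, but never on time or on $\beta$. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

### 5.1 Growth of the weights

**Lemma 5.1.** *Along every trajectory:*

*(i) $c(n+1)\le S_n^\mu\le C(n+1)$ and $|\theta_{n+1}-\theta_n|\le C/(n+1)$;*

*(ii) if at least $n/d$ of $X_1,\dots,X_n$ lie in $\mathsf X_i$, then $\tilde\theta_n(i)^\mu\ge cn$;*

*(iii) $\tilde\theta_{n+1}(i)^{1-a}-\tilde\theta_n(i)^{1-a}\le\gamma S_n^{1-a-\mu}\mathbf 1_{\mathsf X_i}(X_{n+1})$.*

**Proof.** As in [11], the bounds $S_n\le S_{n+1}\le S_n(1+\gamma S_n^{-\mu})$ show that $S_n^\mu$ has bounded increments. A visit to $\mathsf X_i$ at time $k+1$ adds $\gamma S_k^{1-a-\mu}\tilde\theta_k(i)^a$ to $\tilde\theta_k(i)$, so (iii) follows by concavity.

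If $a+\mu\le1$, this increment is at least $\gamma\tilde\theta_k(i)^{1-\mu}$, so $\tilde\theta(i)^\mu$ gains at least $c$ at each visit. If $a+\mu>1$, the relative increment is bounded, so $\tilde\theta(i)^{1-a}$ gains at least $cS_k^{1-a-\mu}\ge cn^{(1-a)/\mu-1}$ for $k<n$. Both cases give (ii).

Applying (ii) to the most visited stratum gives the lower bound on $S_n$. Finally, $|\theta_{n+1}-\theta_n|\le C(S_{n+1}/S_n-1)$. ∎

In particular,
$$c\,\pi(x)\le m_n(x)\le C(n+1)^\kappa\pi(x).\tag{5.1}$$

### 5.2 Proof of Proposition 3.3: recurrence

Write $o=X_0$. Let $R_n(x,z)$ be the sum of $1/K_n$ over the edges of the path from $x$ to $z$.

**Lemma 5.2.** *Assume A1. Let $x,z\in\mathsf X$, let $t\in\mathbb N$, let $\sigma\ge t$ be a stopping time, and let $(\phi_n)$ be adapted with values in $[0,1]$. Then*
$$\mathbb E_t\sum_{t\le n<\sigma}\phi_n\frac{\mathbf 1_{X_n=z}}{m_n(z)}\le R_t(x,X_t)+\mathbb E_t\sum_{t\le n<\sigma}\Big[\phi_n\frac{\mathbf 1_{X_n=x}}{m_n(x)}+R_n(x,z)(\phi_{n+1}-\phi_n)_+\Big].$$

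**Proof.** Let $g_n(v)$ be the sum of $1/K_n$ over the edges common to the paths from $x$ to $z$ and from $x$ to $v$. Then
$$m_n\,(P_{\theta_n}g_n-g_n)=\mathbf 1_{\{x\}}-\mathbf 1_{\{z\}},\qquad0\le g_{n+1}\le g_n\le R_n(x,z).$$
The second relation gives
$$\phi_{n+1}g_{n+1}(X_{n+1})\le\phi_ng_n(X_{n+1})+R_n(x,z)(\phi_{n+1}-\phi_n)_+.$$
Take conditional expectations and sum, using $g_t(X_t)\le R_t(x,X_t)$. This proves the claim for bounded $\sigma$. Monotone convergence gives the general case. ∎

We measure time with the clock
$$A_n=\sum_{k<n}\xi_k,\qquad\xi_k=\frac{\pi(X_k)}{m_k(X_k)}=\frac{w_k(I(X_k))}{W_k}.$$
By (5.1), $c(k+1)^{-\kappa}\le\xi_k\le C$. Hence $A_n\to\infty$ when $\kappa\le1$. This is the only place where that condition is used.

**A pathwise inequality.** We claim that
$$\sum_{k<n}\frac{\xi_k}{\theta_k(I(X_k))}\le CA_n.\tag{5.2}$$
Put $Z_n=S_n^{a+\mu}/W_n$ and $i=I(X_{n+1})$. Only coordinate $i$ changes at step $n+1$, so $\xi_{n+1}=w_n(i)/W_n$. Then (2.1) gives
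$$S_{n+1}/S_n-1=\gamma\,\xi_{n+1}/Z_n.\tag{5.3}$$
Now write
$$Z_{n+1}-Z_n=\frac{S_{n+1}^{a+\mu}-S_n^{a+\mu}}{W_{n+1}}-Z_n\Big(1-\frac{W_n}{W_{n+1}}\Big).$$
The ratio $S_{n+1}/S_n$ is bounded, so the first term is at most $C\xi_{n+1}$ by (5.3). Since $1-v^a\ge a(1-v)$ on $[0,1]$,
$$Z_n\Big(1-\frac{W_n}{W_{n+1}}\Big)\ge aZ_n\frac{S_{n+1}-S_n}{\tilde\theta_{n+1}(i)}\ge\frac{c\,\xi_{n+1}}{\theta_{n+1}(i)}.$$
Summing over $n$ proves (5.2), because $Z_n\ge0$ and the initial terms are absorbed by $A_n\ge\xi_0$.

**Local time at $o$.** For $v>0$, let $\sigma$ be the first $n$ such that $\sum_{k<n}\mathbf 1_{X_k=o}/m_k(o)\ge v$. Apply Lemma 5.2 with $t=0$, $x=o$ and $\phi=1$. Multiplying by $\pi(z)$ and summing over $z$ gives
$$\mathbb EA_\sigma\le v+C.\tag{5.4}$$
In particular, $\sigma<\infty$ almost surely.

**Visits with a small weight.** Fix a stratum $i$ and a point $o_i\in\mathsf X_i$. Apply Lemma 5.2 with $t=0$, $x=o_i$, $z=o$ and $\phi_n=\min\{1,\varepsilon/\theta_n(i)\}$. By (5.2),
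$$\sum_{n<\sigma}\phi_n\frac{\mathbf 1_{X_n=o_i}}{m_n(o_i)}\le C\varepsilon A_\sigma.$$
Since $\tilde\theta_n(i)$ is nondecreasing, $(\phi_{n+1}-\phi_n)_+\le S_{n+1}/S_n-1$. Also, $R_n(o_i,o)\le CS_n^a/W_n=CZ_nS_n^{-\mu}$. By (5.3) and Lemma 5.1,
$$\sum_{n<\sigma}R_n(o_i,o)(\phi_{n+1}-\phi_n)_+\le C\sum_{n<\sigma}\frac{\xi_{n+1}}{n+1}\le\varepsilon A_\sigma+C_\varepsilon.$$
Summing over $i$ and using (5.4), we get
$$\mathbb E\sum_{n<\sigma}\frac{\mathbf 1_{X_n=o,\ \theta_n\notin\Theta_\varepsilon}}{m_n(o)}\le C\varepsilon v+C_\varepsilon,$$
where $C$ does not depend on $\varepsilon$. Markov's inequality and the definition of $\sigma$ yield
$$\mathbb P\Big(\sum_{n\ge0}\frac{\mathbf 1_{X_n=o,\ \theta_n\in\Theta_\varepsilon}}{m_n(o)}\ge\frac v2\Big)\ge1-2C\varepsilon-\frac{2C_\varepsilon}v.$$
Letting $v\to\infty$ gives $\mathbb P(\mathcal R_\varepsilon)\ge1-2C\varepsilon$. ∎

### 5.3 Proof of Proposition 3.4

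Decrease $\varepsilon$ so that $\theta_\star\in\Theta_\varepsilon$. Constants may now depend on $\varepsilon$.

Root the tree at $o$. For $x\ne o$, let $x^-$ be its parent and let $\mathsf T_x$ be the subtree rooted at $x$. Write
$$\nabla u(x)=u(x)-u(x^-),\qquad K(x)=q(x,x^-)\min\{\pi(x),\pi(x^-)\}.$$
Define $K_\theta(x)$ in the same way, with $\pi\,\theta(I)^{-a}$ in place of $\pi$.

**A resolvent.** Let $P^o$ be the unbiased Metropolis kernel killed at $o$, and let $\mathcal L=\mathrm{Id}-P^o$ on $\ell^2(\mathsf X\setminus\{o\},\pi)$. Functions in this space are extended by $0$ at $o$. The operator $\mathcal L$ is bounded and self-adjoint, with quadratic form $\sum_xK(x)\nabla u(x)^2$. It is therefore injective, and the spectral measure $\nu$ of the function $1$ is a finite measure on $(0,\infty)$.

Set $u_t=(1+t\mathcal L)^{-1}1$. Expanding in powers of $P^o$ shows that $0\le u_t\le1$. By the spectral theorem, $\pi(u_t)\to0$ as $t\to\infty$, and
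$$D(t):=t\sum_xK(x)\nabla u_t(x)^2=\int\frac{t\lambda}{(1+t\lambda)^2}\,\nu(d\lambda).$$
The integrand is at most $\min\{t\lambda,1/(t\lambda)\}$. So for every sequence with $t_{j+1}\ge2t_j$,
$$\sum_{j\ge0}D(t_j)\le4\int\min\Big\{1,\frac1{t_0\lambda}\Big\}\,\nu(d\lambda),\tag{5.5}$$
and the right side tends to $0$ as $t_0\to\infty$. Testing the equation $t\mathcal Lu_t=1-u_t$ against $\mathbf 1_{\mathsf T_x}$ gives
$$tK(x)\nabla u_t(x)=\pi\big((1-u_t)\mathbf 1_{\mathsf T_x}\big).\tag{5.6}$$

For an integer $t$, let $\zeta_t=3t\wedge\inf\{n\ge t:\theta_n\notin\Theta_{\varepsilon/2}\}$.

**Lemma 5.3.** *There are $\eta_0>0$ and $C$ with the following property. If $0<\eta\le\eta_0$, $|f|\le1$ and $\pi(f)=0$, then for all large $t$, on $\{X_t=o\}$,*
$$\mathbb P\Big(\max_{t\le n\le\zeta_t}\Big|\sum_{k=t}^{n-1}\theta_k(I(X_k))^af(X_k)\Big|>C\eta t\ \Big|\ \mathcal F_t\Big)\le C\eta^{-4}D(t).$$

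**Proof.** Write $u=u_t$ and $\zeta=\zeta_t$. For $t\le n<\zeta$, we have $m_n(x)\asymp t^\kappa\pi(x)$ uniformly in $x$. Lemma 5.2 with $\phi=1$ then gives
$$\mathbb E_t\,\#\{t\le n<\zeta:X_n=x\}\le Ct\,\pi(x).\tag{5.7}$$

Let $h$ satisfy $\pi(h)=0$, and $|h|\le2(1-u)$ off $o$. Summing along the path from $o$ to $x$, define
$$F_\theta(x)=\sum_{z\in(o,x]}\frac{\pi(h\mathbf 1_{\mathsf T_z})}{K_\theta(z)}.$$
The net flow into $x$ is $\pi(x)h(x)$, so $F_\theta-P_\theta F_\theta=\theta(I)^ah$. On $\Theta_{\varepsilon/2}$, the ratio $K(z)/K_\theta(z)$ is bounded above and below and is Lipschitz in $\theta$, uniformly in $z$. For $\theta,\theta'$ in this set, (5.6) therefore gives
$$|\nabla F_\theta|\le Ct\,\nabla u,\qquad|F_\theta|\le Ct\,u,\qquad|F_\theta-F_{\theta'}|\le Ct\,u\,|\theta-\theta'|.$$

Let $M$ be the martingale with $M_t=0$ and increments $F_{\theta_k}(X_{k+1})-P_{\theta_k}F_{\theta_k}(X_k)$, stopped at $\zeta$. By (5.7),
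$$\mathbb E_tM_\zeta^2\le Ct^3\sum_xK(x)\nabla u(x)^2=Ct^2D(t).$$
By Doob's inequality, $\max|M|\le\eta^2t$ outside an event of conditional probability at most $C\eta^{-4}D(t)$.

For $t\le n<n'\le\zeta$, the Poisson equation gives
$$\sum_{k=n}^{n'-1}\theta_k(I(X_k))^ah(X_k)=F_{\theta_n}(X_n)-F_{\theta_{n'-1}}(X_{n'})+M_{n'}-M_n+E,\tag{5.8}$$
where $E=\sum_{n<k<n'}(F_{\theta_k}-F_{\theta_{k-1}})(X_k)$. By Lemma 5.1(i), $|E|\le C\sum_{n<k<n'}u(X_k)$.

We use two choices of $h$:
$$h_1=1-u-\frac{\pi(1-u)}{\pi(o)}\mathbf 1_{\{o\}},\qquad h_2=(f-b_t)(1-u),\quad b_t=\frac{\pi(f(1-u))}{\pi(1-u)}.$$
Note that $|b_t|\le1$ and $b_t\to0$. Work on the event where both martingales are bounded by $\eta^2t$.

We first show that $u(X_k)\le\eta$ for $t\le k\le\zeta$. Otherwise, let $n'$ be the first time this fails, and let $n$ be the last visit to $o$ before $n'$. For $h=h_1$, (5.6) gives $F_\theta\ge ctu$. Thus (5.8) implies
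$$-C+c(n'-n-1)\le-c\eta t+2\eta^2t+C\eta(n'-n-1).$$
This is impossible if $\eta_0$ is small and $t$ is large.

Now take $h=h_2$ and $n=t$ in (5.8). The right side is at most $C\eta t$ in absolute value. Since $|h_2-f|\le\eta+|b_t|$ along the trajectory, the lemma follows. ∎

**Iteration.** Fix a small $\eta$. We apply the lemma to the functions $f_i=\mathbf 1_{\mathsf X_i}-\theta_\star(i)$, to $f_0=\mathbf 1_{\{o\}}-\pi(o)$, and to a nonzero multiple of $f-\pi(f)$. Call a visit to $o$ at time $t$ *good* if all the corresponding partial sums are bounded by $C\eta t$.

Let $\Delta_n=\tilde\theta_n-S_n\theta_\star$. By (2.1),
$$\Delta_k(i)-\Delta_{k-1}(i)=\gamma S_{k-1}^{1-\mu}\,\theta_{k-1}(I(X_k))^af_i(X_k).$$
On $[t,3t]$, replacing $\theta_{k-1}$ by $\theta_k$ changes $\theta(I(X_k))^a$ by $O(t^{-a})$. The factor $S_{k-1}^{1-\mu}$ is monotone and is $O(t^{1/\mu-1})$. For large good $t$, summation by parts gives
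$$|\Delta_n-\Delta_t|\le C\eta\,t^{1/\mu}\qquad(t\le n\le\zeta_t).$$

Take $n_0$ large. Let $t_0$ be the first time after $n_0$ at which $X=o$ and $\theta\in\Theta_\varepsilon$. Let $t_{j+1}$ be the first visit to $o$ at or after $2t_j$. Suppose that $t_0,\dots,t_j$ are good and that $t_{l+1}<\zeta_{t_l}$ for $l<j$. Summing the last estimate over these geometrically growing windows gives
$$\Big|\theta_n-\theta_\star-\frac{S_{t_0}}{S_n}(\theta_{t_0}-\theta_\star)\Big|\le C\eta\qquad(t_j\le n\le\zeta_{t_j}).\tag{5.9}$$
For small $\eta$, this keeps $\theta_n$ in $\Theta_{\varepsilon/2}$, so $\zeta_{t_j}=3t_j$. If $o$ were not visited during $[2t_j,3t_j)$, the sum for $f_0$ over that interval would be at most $-ct_j$. For small $\eta$, this contradicts the goodness of $t_j$. Hence $t_{j+1}<\zeta_{t_j}$, and the induction continues.

By Lemma 5.3 and (5.5), the probability that $t_0<\infty$ and some $t_j$ is not good tends to $0$ as $n_0\to\infty$. When all $t_j$ are good, (5.9) and the bounds for $f-\pi(f)$ give
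$$\limsup_n|\theta_n-\theta_\star|\le C\eta,\qquad\limsup_n\frac1n\Big|\sum_{k<n}\theta_k(I(X_k))^a\big(f(X_k)-\pi(f)\big)\Big|\le C\eta\sup|f|.$$
On $\mathcal R_\varepsilon$, the time $t_0$ is finite for every $n_0$, so these bounds hold almost surely there. Letting $\eta\to0$ concludes the proof. ∎

### 5.4 Proof of Proposition 3.7

Assume that stages $0,\dots,k-1$ are regular, and set $j=k+1-d$. By R1, $\tau_l\le t_{l-1}^+\le e^{-\beta\delta_l}t_l^-$ for $0\le l\le k$.

**The weight of the next stratum.** We have
$$c\,(t_j^-)^s\le w_{\tau_k}(k+1)\le C\,(t_j^+)^s.\tag{5.10}$$
If $j<0$, this holds because stratum $k+1$ has not been visited and $t_j^\pm=1$. If $j\ge0$, the chain spent at least half of the time up to $t_j^-$ in well $2j$, which lies in that stratum. Lemma 5.1(ii) then gives the lower bound. The stratum is not visited during $[\tau_{j+1},\tau_k]$, and $\tau_{j+1}\le t_j^+$. Lemma 5.1(i) then gives the upper bound.

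We follow the chain until it leaves $\{2k,2k+1\}$. Put $J=e^{(1-a)\beta\delta_k/2}$. The stage is regular unless one of the following four events occurs.

**(a) A move to $2k-1$ by time $t_k^+$.** The sites $2k-1$ and $2k$ lie in the same stratum. By R3, this event has probability at most $t_k^+e^{-\beta(T_k+2\delta_k)}=e^{-\beta\delta_k}$.

**(b) A move to $2k+1$ by time $t_k^-$.** By R2, the Metropolis ratio of this move is
$$\varrho_n=e^{-\beta T_k-\beta s(T_k-T_j)}\,\frac{w_n(k)}{w_n(k+1)}.$$
For $n\le t_k^-$, we have $w_n(k)\le C(t_k^-)^s$. By (5.10) and $\delta_j\le\delta_k$, it follows that $\varrho_n\le Ce^{-\beta T_k}$. The event has probability at most $Ce^{-\beta\delta_k}$.

**(c) More than $J$ steps spent at $2k+1$.** From this site, each step goes to $2k+2$ with probability $1/3$. The event has probability at most $(2/3)^{\lfloor J\rfloor}$.

**(d) No exit by time $t_k^+$, with at most $J$ steps spent at $2k+1$.** Assume R4. For $n\le t_k^+$, it gives $S_n^{1-a-\mu}\le C(t_j^-)^{(1-a)/\mu}$. As long as at most $J$ steps have been spent at $2k+1$, Lemma 5.1(iii) and (5.10) yield
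$$w_n(k+1)\le C(t_j^+)^sJ^{a/(1-a)}\le C(t_j^+)^se^{\beta\delta_k/2}.\tag{5.11}$$
If also $n\ge t_k^+/2$, the chain has spent at least $n-\tau_k-J\ge n/2$ steps at $2k$, so $w_n(k)\ge c(t_k^+)^s$. Therefore
$$\varrho_n\ge c\,e^{-\beta(T_k+\delta_k/2)}.\tag{5.12}$$
In this range, each successive pair of steps reaches $2k+2$ with conditional probability at least $c\,e^{-\beta(T_k+\delta_k/2)}$. The event has probability at most $\exp(-ce^{\beta\delta_k/2})$.

The four bounds sum to at most $Ce^{-\beta\delta_k}$, which proves the claim under R4.

Without R4, (5.12) still holds for $n\ge t_k^+/2$ before the first visit to $2k+1$. So with probability at least $1-Ce^{-\beta\delta_k}$, the first departure from $2k$ is to the right and occurs in $(t_k^-,t_k^+-1]$. The next step reaches $2k+2$ with probability $1/3$. ∎

### 5.5 Proof of Theorem 3.2

**Case (i).** Choose $\delta\in(0,1/3]$ with $1+2\delta<\kappa$, and a large integer $k_0\ge d$. For $k\ge0$, write $\bar k=k+k_0$ and set
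$$T_k=\bar k^2,\qquad\delta_k=\delta\bar k,\qquad V(2k)=\delta\bar k^2.$$
Define $V(2k+1)$ by the equality in R2. Then $V(x)\asymp x^2$ at infinity, and R1 holds.

For $k\ge1$, condition R3 reads
$$s(T_{k-1}-T_{k-d})\ge(1+\delta)(T_k-T_{k-1})+2\delta_k.$$
The left side is at least $\kappa(2\bar k-d-1)$, and the right side is at most $2(1+2\delta)\bar k$. So R3 holds for every $k$ when $k_0$ is large. It implies the inequality in R2. For large $k_0$, R4 holds at all $k\ge d-1$, because $\mu>0$.

Since $\sum_ke^{-\beta\delta_k}\to0$ as $\beta\to\infty$, Proposition 3.7 shows that all stages are regular with positive probability for large $\beta$. If $\mu\ge1-a$, R4 holds at every index, and this probability tends to $1$.

On this event, $X_n\to\infty$. At time $n=\lfloor t_k^-\rfloor$, the strata other than $k$ have total weight at most $S_{\tau_k}$. Hence
$$1-\theta_n(k)\le C\,(t_{k-1}^+/t_k^-)^{1/\mu}\le Ce^{-\beta\delta_k/\mu}\longrightarrow0,$$
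and each vertex of the simplex is a limit point.

By the Borel–Cantelli lemma, almost surely on this event, the chain spends at most $k$ steps at $2k+1$ during stage $k$ for all large $k$. If $d\ge3$, the argument for (5.11) gives, throughout stage $k$,
$$\theta_n(k+1)\le Ck^{1/(1-a)}\,(t_{k-2}^+/t_{k-1}^-)^{1/\mu}\longrightarrow0.$$

**Case (ii).** Keep the same sequences. Cut $[0,\infty)$ into consecutive cells indexed by $x\in\mathbb N$, of lengths $2\sqrt\beta\,(x+2k_0)$. Give cell $x$ the stratum $I(x)$ and the constant unnormalized density $e^{-\beta V(x)}$. The negative half-line is cell $-1$. It belongs to stratum $0$ and has density $z\mapsto e^{z-\beta(V(0)+T_0+2\delta_0)}$. For fixed $\beta$, cell $x$ lies at distance of order $x^2$ from the origin, so the target has the stated tails.

Define the stages with cells in place of sites. The cells $2k-1,\dots,2k+2$ have length at least $3\sqrt\beta\,\bar k$. The probability that one of the first $t_k^+$ proposed increments exceeds this in absolute value is at most
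$$2t_k^+e^{-9\beta\bar k^2/2}\le2e^{-\beta\delta_k}.$$
We count this as a fifth bad event. Outside it, no move of stage $k$ skips a cell. The estimates (5.10)–(5.12) and the bounds for (a) and (b) involve only weights and acceptance ratios, so they are unchanged.

For (c) and (d), put $l=\lceil12\sqrt\beta\,\bar k\rceil$. From any point of cells $2k$ and $2k+1$, a run of at most $l$ increments in $[1,2]$ leads to cell $2k+2$. Such a run is proposed with probability at least $p=e^{-C\sqrt\beta\,\bar k}$. All its moves are accepted, except possibly the entrance into cell $2k+1$, to which (5.12) applies in case (d). The probabilities of (c) and (d) are thus at most
$$(1-p)^{\lfloor J/l\rfloor}\qquad\text{and}\qquad\exp\big(-c\,p\,l^{-1}e^{\beta\delta_k/2}\big).$$
Since $\delta_k=\delta\bar k$, both are at most $e^{-\beta\delta_k}$ for every $k$, once $\beta$ is large.

Without R4, we require such a run immediately after the first entrance into cell $2k+1$. Proposition 3.7 therefore holds in this setting with $p$ in place of $1/3$. We conclude as in case (i). ∎

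### 5.6 Proof of Theorem 3.5

**The bounds (i).** Let $N=|\mathsf X|$ and fix an integer horizon $t\ge2$. Set $\chi(y)=1$, and $\chi(z)=t$ for $z\ne y$. Define
$$B_n(x)=\max\ \min\Big\{m_n(z_0),\dots,m_n(z_l),\ \frac{m_n(z_l)}{\chi(z_l)}\Big\},$$
where the maximum is over all paths $(z_0,\dots,z_l)$ starting at $x$, with $l\ge0$. This quantity is nondecreasing in $n$, and $B_n\le m_n$. For neighbors $x$ and $z$,
$$B_n(z)\ge\min\{m_n(z),B_n(x)\}.\tag{5.13}$$
Note that $\pi(x)\asymp e^{-\beta V(x)}$. The trivial path and an optimal path to $y$ then give
$$B_0(X_0)\ge c\max\{1/t,\,e^{-\beta H}\}.$$

Divide $[0,t\wedge\tau)$ into epochs. A new epoch begins when some $m_n(x)$ exceeds twice its value at the start of the current one. By (5.1), there are at most $C\ln t$ epochs.

Condition on the past at the start of an epoch, and write $m,K,B$ for the values at that time. During the epoch, $B\le B_n\le2B$, and the probability of a jump from $x$ to $z\ne x$ is within a factor $2$ of $K(x,z)/m(x)$. Let $G(x)$ be the expected number of visits to $x$ in the epoch. We claim that
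$$G(x)\le C\,m(x)/B(x).\tag{5.14}$$

Put $g=G/m$. The number of exits from a set $U$ exceeds the number of entrances by at most one. So if $g\ge g_1$ on $U$ and $g\le g_2$ off $U$, then
$$g_1\le4g_2+2/K(U,U^c),$$
where $K(U,U^c)$ is the total conductance of the cut. Let $z$ be the endpoint of a path realizing $B(x)$. Since $G(z)\le\chi(z)$, we have $g(z)\le1/B(x)$. Every superlevel set $U$ of $g$ that contains $x$ but not $z$ is crossed by this path, so $K(U,U^c)\ge cB(x)$. Applying the last display to these sets, of which there are fewer than $N$, proves (5.14).

Fix $\varepsilon\in(0,1)$. Call the step at time $n$ *bad* if $B_n(X_{n+1})<\varepsilon B_n(X_n)$. By (5.13), a bad jump from $x$ to $z$ requires $m(z)\le2\varepsilon B(x)$. By (5.14), the expected number of jumps from $x$ to $z$ in the epoch is at most $Cm(z)/B(x)$. So a bad step occurs before $t\wedge\tau$ with probability at most $C\varepsilon\ln t$.

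Suppose there is no bad step. Every visited state other than $X_0$ is first entered from a state visited earlier, and $B_n$ is nondecreasing in $n$. Induction on the order of first visits gives
$$B_n(X_n)\ge\varepsilon^NB_0(X_0)\ge c\,\varepsilon^N\max\{1/t,\,e^{-\beta H}\}\qquad(n\le t\wedge\tau).\tag{5.15}$$

Take $\varepsilon=\beta^{-2}$ and $t=\lfloor e^{\beta rH}\rfloor$, so that $\varepsilon\ln t\to0$.

If $\tau\le t$, then $V(X_n)\ge H$ for some $n\le\tau$. In the absence of a bad step, (5.1) and (5.15) give $c\,\varepsilon^N/t\le Ct^\kappa e^{-\beta H}$. This is impossible for large $\beta$ when $r(1+\kappa)<1$, which proves the lower bound.

For the upper bound, (5.1) and (5.14) show that the expected number of times in one epoch at which (5.15) holds is at most $Ct^\kappa\varepsilon^{-N}e^{\beta H}$. By Markov's inequality,
$$\mathbb P(\tau>t)\le C\varepsilon\ln t+C\varepsilon^{-N}t^{\kappa-1}e^{\beta H}\ln t.$$
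This tends to $0$ when $r(1-\kappa)>1$.

**A fast landscape.** Take $\mathsf X=\{0,\dots,2d-2\}$ and $y=2d-2$. For small $\delta>0$, put $\delta_k=\delta$ and $T_k=1+3k\delta$. Set $V(0)=V(y)=0$, and
$$V(2k+1)=V(2k)+(1+s)T_k\qquad(0\le k\le d-2),$$
$$V(2k)=V(2k-1)-T_k-2\delta\qquad(1\le k\le d-2).$$
Conditions R1–R3 hold for $k\le d-2$. As $\delta\to0$, we have $V(2k)\to ks$ for these $k$. So $V\ge0$ for small $\delta$, and $H\to1+\kappa$.

If these $d-1$ stages are regular, then $\tau\le e^{\beta(1+3d\delta)}$. For $r>r_-$ and small $\delta$, this is at most $e^{\beta rH}$. Proposition 3.7 gives the claimed probabilities.

**A slow landscape.** For small $\eta>0$, define
$$T_0=1-\eta,\qquad T_{k+1}=T_k+(1-\eta)\,s\,(T_k-T_{k+1-d}).$$
This sequence is strictly increasing. Summing the recursion gives
$$T_{k+1}=1-\eta+(1-\eta)\,s\,(T_k+\dots+T_{k+2-d}).$$
Its limit is therefore either infinite or equal to $(1-\eta)/(1-(1-\eta)\kappa)$, and it is infinite when $(1-\eta)\kappa\ge1$. Given $r<r_+$, we can thus choose $\eta$ and an integer $L\ge d$ with $T_L>r$.

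Take $\mathsf X=\{-2,\dots,2L+2\}$ and $y=-2$. Let $V$ vanish at even sites, put $V(-1)=1$, and define the other barriers by R2. Then $H=1$.

Since $V(2k-1)>T_k$ for $0\le k\le L$, conditions R1–R3 hold at these indices with a small constant $\delta_k$. If stages $0,\dots,L$ are regular, the chain stays nonnegative up to time $t_L^-$. This time exceeds $e^{\beta r}$ when the constant is small enough. Proposition 3.7 concludes the proof. ∎
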